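# Gradient Descent Fails to Learn One-hidden-layer CNN: Three Correlated Patches Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weight-normalized gradient descent on both layers of the non-overlapping convolutional network $f(Z,w,a)=\sum_i a_i\sigma(w^\top Z_i)$, with labels from a teacher of the same form. For independent Gaussian patches, Du, Lee, Tian, Póczos and Singh proved recovery with constant probability from a random start, and left correlated patches open. We show that the guarantee does not extend.

For every $\epsilon>0$ there is an instance with three jointly Gaussian patches, each standard normal in $\mathbb R^p$, on which the success probability is at most $\epsilon^{p-1}$. Outside an event of that probability, the filter converges to a direction almost orthogonal to the teacher's. This happens even if the output layer starts at its true value, although freezing it there gives success probability at least $1/2$. A variant satisfies the structural conditions of Du, Lee and Tian, which answers the open question negatively.

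We also show that for almost every correlation matrix on three or more patches, some teacher has exponentially small success probability, and that spurious minima can be placed near any prescribed acute angles.

## 1 Introduction

Gradient descent often trains neural networks whose loss has spurious local minima. Du et al. [1] gave a rigorous example. Their convolutional network has two unknown layers and a spurious minimum, yet one of the four sign flips of a random initial point leads to the teacher.

Their patches are independent, whereas neighboring patches of an image are correlated. When the output layer is fixed to average pooling, strong correlation is known to help [2]. Remark 2 and the conclusion of [1] ask for a two-layer result under more general assumptions, such as the structural conditions of [2]:

> *Does randomly initialized gradient descent still learn both layers when the patches are correlated?*

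We show that in general it does not, even for Gaussian inputs.

Formally, the input is $Z\in\mathbb R^{p\times k}$ with $p\ge2$. Its columns $Z_1,\dots,Z_k$ are the patches, and they share no coordinates. With $\sigma(x)=\max(x,0)$, the network and population loss are
$$f(Z,v,a)=\sum_{i=1}^k a_i\frac{\sigma(v^\top Z_i)}{\|v\|},\qquad \ell(v,a)=\tfrac12\,\mathbb E\big[(f(Z,v,a)-f(Z,w^*,a^*))^2\big],$$
where $\|w^*\|=1$ and $a^*\neq0$. The algorithm is that of [1].

**Algorithm 1.** Given a unit vector $v^0$, a vector $a^0$ and a step size $\eta>0$, iterate
$$v^{t+1}=v^t-\eta\nabla_v\ell(v^t,a^t),\qquad a^{t+1}=a^t-\eta\nabla_a\ell(v^t,a^t).$$

In [1], $v^0$ is uniform on the sphere and $a^0$ is uniform in the ball of radius $|\mathbf 1^\top a^*|/\sqrt k$. Our lower bounds cover this scheme with all its sign flips.

**Main Contributions.** First, we construct a Gaussian instance in which a spurious minimum attracts every initial filter outside two arbitrarily small caps. The loss never falls below $1-\epsilon$ times the loss of the zero predictor. The construction can also be made to satisfy the conditions of [2]. It exhibits the following phenomenon:

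> *Training an output layer that is already correct can drive the filter away from the teacher.*

Second, exponentially small success probability is generic. For $k\ge3$ it occurs, for a suitable teacher, under almost every correlation matrix, including matrices arbitrarily close to the identity. Three patches are necessary for this.

Third, the loss as a function of the filter's angle can approximate an essentially arbitrary symmetric profile. The single spurious minimum of [1] is therefore special to independence.

**Technical Insights.** Minimizing over the output layer leaves a function $L$ of the angle $\phi$ between the two filters. For independent patches, $L$ increases on $[0,\pi/2]$. We take patches that vary smoothly with position and a teacher whose output layer is a second difference. Each student unit then has correlation approximately proportional to $\sin\phi$ with the label, which is largest for an orthogonal filter. A path-length argument shows that Algorithm 1 follows $L$, even though the problem in $a$ is badly conditioned.

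**Organization.** Section 2 reviews earlier work and Section 3 derives the loss and the updates. Section 4 states the theorems, Section 5 outlines the main proof, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Related Works

**Learning a convolutional filter.** With a fixed output layer, gradient descent succeeds on non-overlapping standard Gaussian patches [3] and on closely correlated patches [2]. With both layers unknown, the result of [1] was strengthened by Zhou et al. [4], who escape its spurious minimum using annealed noise. Cao and Gu [5] obtain tight sample complexity with a modified gradient. The main theorems of both papers use independent Gaussian patches. Du and Goel [6] handle overlaps with a different algorithm.

**Failure of gradient descent.** The failure probabilities proved for these convolutional models are constants, both in [1] and for overlapping patches in [3]. Safran and Shamir [7] certify spurious minima in fully connected Gaussian models, and estimate experimentally how often they are reached.

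The closest lower bound is that of Yehudai and Shamir [8], who prove failure with probability $1-e^{-\Omega(d)}$ for one ReLU neuron in dimension $d$. Their input is concentrated near $d$ points chosen according to the initialization law, so that the neuron is inactive on many of them. Our input is a nondegenerate Gaussian that does not depend on the initialization, and the success probability is arbitrarily small already for $p=2$. We know of no earlier bound of this kind for the network of [1].

**Eliminating the output layer.** Minimizing out linear parameters is the variable projection method [9]. For Gaussian index models, Bietti, Bruna and Pillaud-Vivien [10] show that fitting the link function nonparametrically gives benign dynamics, while fixing it to the truth can create bad minima. With finitely many patches we find the opposite behavior. Our eigenvalue bound uses Hadamard powers and diagonal dominance, a standard device for neural kernels (see, e.g., [11]).

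## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $C^{\circ n}$ for the entrywise power, with $C^{\circ0}=\mathbf 1\mathbf 1^\top$. Scalar functions act on matrices entrywise.

For a $k\times k$ correlation matrix $C$, let $\mathcal N_C$ be the law of $Z$ with independent $N(0,C)$ rows. Each patch is $N(0,I_p)$, and $\mathbb E[Z_iZ_j^\top]=C_{ij}I_p$. The setting of [1] is $C=I$. We also allow finite mixtures, in which $C$ is drawn afresh for each input. We always assume $C\succ0$ with positive probability.

For standard normals $x,y$ with correlation $r$, the arc-cosine formula [12] gives
$$\kappa(r):=\mathbb E[\sigma(x)\sigma(y)]=\frac{\sqrt{1-r^2}+r(\pi-\arccos r)}{2\pi}=\sum_{n\ge0}\kappa_nr^n .$$
Thus $\kappa'(r)=(\pi-\arccos r)/(2\pi)\in[0,\frac12]$ and $\kappa''(r)=1/(2\pi\sqrt{1-r^2})$. The coefficients are $\kappa_0=1/(2\pi)$, $\kappa_1=1/4$, $\kappa_n=0$ for odd $n\ge3$, and $0<\kappa_n=\Theta(n^{-5/2})$ for even $n\ge2$.

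For $\phi\in\mathbb R$ define
$$A=\mathbb E\,\kappa(C),\qquad b(\phi)=\mathbb E\,\kappa(C\cos\phi)\,a^*,\qquad \bar a(\phi)=A^{-1}b(\phi),$$
$$G=b^\top A^{-1}b,\qquad \ell_0=\tfrac12a^{*\top}Aa^*,\qquad L=\ell_0-\tfrac12G .$$
Here $\ell_0$ is the loss of the zero predictor. We call $L$ the *reduced loss*.

**Lemma 3.1 (Loss).** We have $0\prec A\preceq\frac k2I$, and $b$ has a Lipschitz derivative. If $\phi$ is the angle between $v$ and $w^*$, then
$$\ell(v,a)=L(\phi)+\tfrac12(a-\bar a(\phi))^\top A\,(a-\bar a(\phi)).$$
Moreover, $L(\phi)>0$ unless $\cos\phi=1$.

Every local minimum of $L$ in $(0,\pi]$ therefore gives spurious local minima of $\ell$.

**Lemma 3.2 (Updates).** The iterates $v^t$ stay in a fixed plane containing $w^*$. Let $\phi^t\in\mathbb R$ be their polar angle from $w^*$, with $\phi^0\in[0,\pi]$. Put $d^t=a^t-\bar a(\phi^t)$ and
$$g_t=-(a^t)^\top b'(\phi^t)=L'(\phi^t)-(d^t)^\top A\,\bar a'(\phi^t).$$
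Then, for some $\eta_t\in(0,\eta]$,
$$\phi^{t+1}=\phi^t-\eta_tg_t,\qquad a^{t+1}=a^t-\eta Ad^t .$$
If $\sum_t|\phi^{t+1}-\phi^t|<\infty$, then $g_t\to0$.

## 4 Main Result

Let $C^\delta_{ij}=e^{-\delta^2(i-j)^2/2}$. This positive definite matrix describes a smooth stationary Gaussian signal sampled at spacing $\delta$. Let
$$\mathcal D_{\delta,q}=q\,\mathcal N_{C^\delta}+(1-q)\,\mathcal N_{\mathbf 1\mathbf 1^\top}.$$
The Gaussian case is $q=1$. Smaller $q$ is needed only for Theorem 4.2.

**Theorem 4.1.** Fix $k\ge3$ and $q\in(0,1]$. There are $K,\delta_0>0$, depending only on $k$ and $q$, such that the following holds for all $0<\delta\le\delta_0$, all $p\ge2$ and all unit $w^*$. Take the input law $\mathcal D_{\delta,q}$, and put
$$a^*=(1,\,-2+q\delta^2,\,1,\,0,\dots,0),\qquad \omega=K\delta^{1/4}.$$

**(Landscape)** On $[\omega,\pi-\omega]$, the derivative $L'$ has exactly one zero $\phi^\dagger$. It is negative before $\phi^\dagger$ and positive after it, and
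$$|\phi^\dagger-\pi/2|\le K\delta,\qquad L(\phi^\dagger)\ge(1-K\delta)\,\ell_0 .$$
Also $L<\min\{L(\omega),L(\pi-\omega)\}$ on $[2\omega,\pi-2\omega]$.

**(Dynamics)** If $\eta\le2/k$, $\|a^0\|\le\delta^{-1/4}$ and $\phi^0\in[2\omega,\pi-2\omega]$, then
$$\phi^t\to\phi^\dagger,\qquad a^t\to\bar a(\phi^\dagger),\qquad \ell(v^t,a^t)\ge(1-K\delta)\,\ell_0\ \text{ for all }t .$$

**(Probability)** For uniform $v^0$, the condition on $\phi^0$ holds for both $v^0$ and $-v^0$, except with probability at most $(2\omega)^{p-1}$.

For any $\epsilon>0$, a small enough $\delta$ thus forces $\Omega(\epsilon^{-(p-1)})$ restarts, where four runs suffice for independent patches. The allowed $a^0$ include the ball used in [1], the unit ball, and $a^*$ itself.

**Remark 1.** No data-independent choice of $v^0$ does better against a uniformly random $w^*$, because $\phi^0$ then has the same law.

**Remark 2.** Start at an angle in $[2\omega,\pi-2\omega]$ with the optimal output layer. By the landscape statement, no continuous path of non-increasing loss reaches the teacher. This barrier does not depend on weight normalization, learning rates or the scale of $a^*$.

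**Remark 3.** The instance is easy for other methods. The label $y$ satisfies $\mathbb E[yZ]=\frac12w^*(\mathbb E[C]a^*)^\top$, which determines the teacher up to one sign.

**Remark 4.** Our input laws are invariant under a common rotation of all patches, but not under all rotations of $\mathbb R^{pk}$. The extension to rotation invariant inputs mentioned in [1] thus needs more than the first kind of invariance.

We now recall the structural conditions. For a filter $w$ at angle $\phi$ from $w^*$, let
$$Y_{\pm\pm}=\frac1k\sum_iZ_i\,\mathbb I\{\pm w^\top Z_i\ge0,\ \pm w^{*\top}Z_i\ge0\},$$
with the two signs chosen independently. Let $\gamma(\phi)$ be the minimum of $\lambda_{\min}(\mathbb E\,Y_{++}Y_{++}^\top)$ over such $w$. Theorem 3.1 of [2] assumes that $\|\mathbb E\,Y_{+-}Y_{+-}^\top\|\le\beta\phi$ and
$$\|\mathbb E\,Y_{++}Y_{+-}^\top\|+\|\mathbb E\,Y_{++}Y_{-+}^\top\|+\|\mathbb E\,Y_{+-}Y_{-+}^\top\|\le L_{\rm cross}\,\phi .$$
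It also assumes $\gamma(\phi_0)>6L_{\rm cross}$ at an angle $\phi_0<\pi/2$ determined by the initialization.

**Theorem 4.2.** For all $\delta,p,k$, the law $\mathcal D_{\delta,q}$ satisfies the two norm bounds with $\beta=1/\pi$ and $L_{\rm cross}=q$. It has $\gamma(\phi)\ge0.09(1-q)$ on $[0,\pi/2]$. In particular, if $q\le0.01$, then $\gamma>6L_{\rm cross}$ on all of $[0,\pi/2]$.

By Theorem 4.1, these conditions do not suffice for two layers, however small $L_{\rm cross}>0$ is.

### 4.1 Almost Every Correlation Breaks the Guarantee

Strong correlation is not needed for an exponential lower bound.

**Theorem 4.3.** Let the input be $\mathcal N_C$ with $C\succ0$, and suppose $CA^{-1}\mathbf 1$ is not a multiple of $\mathbf 1$. There are $a^*$ with $0<\|a^*\|\le1$ and constants $\tau,c>0$, all depending only on $C$, with the following property. If $\eta\le2/k$, $\|a^0\|\le1$ and $\phi^0\ge\pi/2-\tau$, then $\ell(v^t,a^t)\ge c\,\ell_0$ for all $t$. For uniform $v^0$, all four sign flips fail with probability at least $1-(\cos\tau)^{p-1}$.

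For each $k\ge3$, the hypothesis holds for Lebesgue-almost every $C$. It also holds for $C_{ij}=\epsilon^{|i-j|}$ whenever $|\epsilon|>0$ is small enough.

### 4.2 The Landscape Can Be Prescribed

**Theorem 4.4.** Let $h\in C^2[-1,1]$ be even and let $\epsilon\in(0,\pi/2)$. There are $k$, $\delta$ and $a^*$ such that, for the input $\mathcal N_{C^\delta}$ and every $p$,
$$\|G-(h\circ\cos)^2\|_{C^2[\epsilon,\pi-\epsilon]}\le\epsilon .$$
If $h(0)=0$, the same holds for a student with an output bias. In that case $L$ is also minimized over the bias, and $\ell_0$ is the loss of the best constant.

Given finitely many angles in $(0,\pi/2)$, choose $h$ so that $(h\circ\cos)^2$ has a nondegenerate local maximum at each. For small $\epsilon$, the loss has a spurious minimum near each of these angles, with or without a bias.

### 4.3 Both a Trained Output Layer and a Third Patch Are Needed

**Theorem 4.5.** Let $\phi^0<\pi/2$, $\eta\le2/k$ and $\eta k\|a^*\|(\|a^0\|+\|a^*\|)\le2$.

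1. If $a$ is frozen at $a^0=a^*$, then $\phi^t\to0$ for every input law of Section 3.
2. Let the input be $\mathcal N_C$ with $C\succ0$ circulant, and train both layers. If $a^0=0$, then $(\phi^t,a^t)\to(0,a^*)$. If $a^0$ is uniform in a centered ball on which the step size condition holds, this happens with probability at least $2^{-k}$.

Every correlation matrix with $k\le2$ is circulant, so $k\ge3$ is optimal in Theorems 4.1 and 4.3.

## 5 Proof Sketch

### 5.1 Why the Teacher Repels the Student

Take $q=1$ and $\rho=\cos\phi$. Expanding around identical patches gives
$$b_i=\sum_j\kappa(\rho C^\delta_{ij})\,a_j^*\approx\kappa(\rho)\sum_ja_j^*-\frac{\delta^2}{2}\rho\kappa'(\rho)\sum_j(i-j)^2a_j^*\approx\delta^2\big(\kappa(\rho)-\rho\kappa'(\rho)\big).$$
The construction rests on the identity
$$\kappa(\cos\phi)-\cos\phi\;\kappa'(\cos\phi)=\frac{\sin\phi}{2\pi}.\tag{1}$$

The student could still exploit the error in this expansion, since $A$ is nearly singular. The next two lemmas show that it gains little unless $\sin\phi=O(\delta^{1/4})$. Their constants depend only on $k$ and $q$, and they assume $\delta\le1$.

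**Lemma 5.1 (Smallest Eigenvalue).** For $\mathcal D_{\delta,q}$, we have $\lambda_{\min}(A)=\Omega(\delta^3)$.

**Lemma 5.2 (Reduced Loss).** For the teacher of Theorem 4.1, put $\zeta=q\delta^2/\pi$ and $s=\sin\phi$. On $(0,\pi)$,
$$G=\tfrac12\zeta^2s^2(1+E_0),\qquad G'=\zeta^2s\,(\cos\phi+E_1),\qquad G''=\zeta^2(\cos2\phi+E_2),$$
where each $E_n=O(\delta s^{-4})$. Also $\|\bar a\|=O(\delta/s)$ and $\|\bar a'\|=O(\delta/s^2)$.

### 5.2 Why Gradient Descent Follows the Reduced Loss

The output layer may take a long time to approach $\bar a$. However, Lemma 3.2 shows that its force on the angle contains a factor $A$. An eigendirection that relaxes slowly therefore pushes proportionally weakly, and the total displacement can be bounded without a condition number.

**Lemma 5.3 (Trapping).** Let $J=[x,y]$ and $I=[x-\varepsilon,y+\varepsilon]$, with $\varepsilon>0$ and $|I|\le2\pi$. Suppose that:

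- $L'<0$ on $[x-\varepsilon,x]$ and $L'>0$ on $[y,y+\varepsilon]$;
- $\eta\le2/k$, and $L'$ is $(1/\eta)$-Lipschitz on $I$;
- $\|\bar a'\|\le\mu$ on $I$, and $2\sqrt k\,\mu\,(\|d^0\|+2\pi\mu)\le\varepsilon$.

If $\phi^0\in J$, then $\phi^t\in I$ for all $t$, $d^t\to0$, and $\phi^t$ converges to a zero of $L'$.

Theorem 4.1 follows by taking $\varepsilon=\omega$ and $\mu=O(\delta^{1/2})$.

## 6 Conclusion and Future Works

The dimension-free success probability of [1] survives circulant correlations, but fails for almost every correlation matrix on three or more patches. The conditions of [2] do not restore it.

Like [1], we treat the population loss. The trap in Theorem 4.1 is shallow, of depth $O(\delta)\ell_0$, and the teacher in Theorem 4.3 may have small norm. Neither quantity depends on $p$. We have not determined whether the cap radius $\delta^{1/4}$ is sharp, or whether annealed noise [4] or additional student filters overcome these examples.

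## A Proofs of Section 3

**Proof of Lemma 3.1.** By the Schur product theorem, each $C^{\circ n}\succeq0$. Hence $A\succeq\frac14\mathbb EC\succ0$. The upper bound follows from $\operatorname{tr}A=k/2$.

Let $w=v/\|v\|$. Given $C$, the variables $w^\top Z_i$ and $w^{*\top}Z_j$ are standard normal with correlation $C_{ij}\cos\phi$. Therefore
$$\ell=\tfrac12a^\top Aa-a^\top b(\phi)+\ell_0,\tag{2}$$
and completing the square gives the stated formula.

For $|c|\le1$, the function $\kappa(c\cos\phi)$ is $C^1$. Away from multiples of $\pi$, its second derivative is
$$c^2\sin^2\phi\;\kappa''(c\cos\phi)-c\cos\phi\;\kappa'(c\cos\phi).$$
This is bounded by $1$ in absolute value, because $1-c^2\cos^2\phi\ge\sin^2\phi$. So $b'$ is Lipschitz.

If $L(\phi)=0$, some student at angle $\phi$ agrees with the teacher everywhere, since the input has full support. Choose $i$ with $a_i^*\ne0$ and set the other patches to zero. Then $a_i\sigma(w^\top z)=a_i^*\sigma(w^{*\top}z)$ for all $z$, which forces $w=w^*$. ∎

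**Proof of Lemma 3.2.** Write $v=\|v\|(\cos\phi\;w^*+\sin\phi\;u)$ with a unit vector $u\perp w^*$. By (2),
$$\nabla_a\ell=A(a-\bar a),\qquad \nabla_v\ell=\frac{-a^\top b'(\phi)}{\|v\|}\,(-\sin\phi\;w^*+\cos\phi\;u).$$
The second gradient lies in the same plane and is orthogonal to $v$. Hence $\Delta_t=\phi^{t+1}-\phi^t$ satisfies
$$\Delta_t=-\arctan\frac{\eta g_t}{\|v^t\|^2},\qquad \|v^{t+1}\|=\frac{\|v^t\|}{\cos\Delta_t}\ge1 .$$
This gives the update with $\eta_t\in(0,\eta]$. The two forms of $g_t$ agree because $L'=-\bar a^\top b'$ and $b'=A\bar a'$.

If $\sum|\Delta_t|<\infty$, then $\|v^t\|$ is bounded, so $g_t=-\|v^t\|^2\tan(\Delta_t)/\eta\to0$. ∎

We also need a bound on caps. For uniform $v^0$ and $x\in[0,\pi/2]$,
$$\mathbb P\big[\min(\phi^0,\pi-\phi^0)\le x\big]\le(\sin x)^{p-1}.\tag{3}$$
Indeed, $\sin\phi^0$ has density proportional to $s^{p-2}(1-s^2)^{-1/2}$. Substitute $s=u\sin x$ in the integral over $[0,\sin x]$, and use $1-s^2\ge1-u^2$.

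## B Proof of the Trapping Lemma

Use coordinates in an orthonormal eigenbasis of $A$. Its eigenvalues satisfy $0<\eta\lambda_j\le1$. Put
$$N_t=\sum_j|d_j^t|,\qquad D_t=\sum_j\lambda_j|d_j^t|,\qquad X_T=\eta\mu\sum_{t\le T}D_t .$$
Assume inductively that $\phi^0,\dots,\phi^T\in I$. For $t\le T$, Lemma 3.2 gives
$$\phi^{t+1}=\psi_t+\xi_t,\qquad \psi_t=\phi^t-\eta_tL'(\phi^t),\qquad |\xi_t|\le\eta\mu D_t .$$

*Step 1: the unperturbed step does not cross a zero of $L'$.* If $L'(\phi^t)>0$, the sign conditions give a nearest zero $z\in J$ to the left of $\phi^t$. The Lipschitz bound gives $\eta L'(\phi^t)\le\phi^t-z$, so $\psi_t\in[z,\phi^t]$. The case $L'(\phi^t)<0$ is symmetric. In all cases $\operatorname{dist}(\psi_t,J)\le\operatorname{dist}(\phi^t,J)$, and therefore
$$\operatorname{dist}(\phi^{T+1},J)\le X_T.\tag{4}$$

*Step 2: path length of the angle.* The function $W(\phi)=\int_x^\phi\operatorname{sign}L'$ is $1$-Lipschitz. Step 1 gives $W(\psi_t)=W(\phi^t)-\eta_t|L'(\phi^t)|$. Hence, for $t<T$,
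$$\eta_t|L'(\phi^t)|\le W(\phi^t)-W(\phi^{t+1})+|\xi_t| .$$
Summing and using $|I|\le2\pi$, we get
$$\sum_{t<T}|\Delta_t|\le2\pi+2X_T.\tag{5}$$

*Step 3: total force from the output layer.* We have
$$d^{t+1}=d^t-\eta Ad^t+\bar a(\phi^t)-\bar a(\phi^{t+1}).$$
So $N_{t+1}\le N_t-\eta D_t+\sqrt k\,\mu|\Delta_t|$ for $t<T$. Also $\eta D_T\le N_T$ and $N_0\le\sqrt k\|d^0\|$. Summing and applying (5) yields
$$X_T\le\sqrt k\,\mu\|d^0\|+\sqrt k\,\mu^2(2\pi+2X_T).$$
Since $\varepsilon\le\pi$, the last hypothesis of the lemma implies $4\sqrt k\mu^2\le1$. Thus
$$X_T\le2\sqrt k\,\mu\,(\|d^0\|+2\pi\mu)\le\varepsilon .$$
By (4), $\phi^{T+1}\in I$, which closes the induction.

Now (5) shows $\sum|\Delta_t|<\infty$, so $\phi^t$ converges and $g_t\to0$. The recursion for $N_t$ gives $\sum D_t<\infty$, so $d^t\to0$. Consequently $L'(\phi^t)\to0$. ∎

## C Proofs for the Main Construction

**Proof of Lemma 5.1.** We have $A\succeq q\sum_{n\ge1}\kappa_n(C^\delta)^{\circ n}$, and every term is positive semidefinite. If $n\ge4/\delta^2$, the off-diagonal entries in a row of $(C^\delta)^{\circ n}$ sum to at most $2\sum_{m\ge1}e^{-2m^2}<\frac12$. By Gershgorin's theorem, $(C^\delta)^{\circ n}\succeq\frac12I$ for these $n$. Finally, $\sum_{n\ge4/\delta^2}\kappa_n=\Omega(\delta^3)$. ∎

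**Proof of Lemma 5.2.** Let $\rho=\cos\phi$ and
$$\epsilon_{ij}=1-C^\delta_{ij}=\tfrac12\delta^2(i-j)^2+O(\delta^4).$$
Taylor's formula gives
$$\kappa(C^\delta_{ij}\rho)=\kappa(\rho)-\epsilon_{ij}\,\rho\kappa'(\rho)+\epsilon_{ij}^2Q_{ij}(\phi),$$
where
$$Q_{ij}(\phi)=\frac1{2\pi}\int_0^1\frac{(1-u)\cos^2\phi}{\sqrt{1-(1-u\epsilon_{ij})^2\cos^2\phi}}\,du .$$
The expression $U(\phi)$ under the square root satisfies $U\ge s^2$, $|U'|\le2s$ and $|U''|\le2$. Hence $Q_{ij}^{(n)}=O(s^{-n-1})$ for $n=0,1,2$.

Averaging over the two mixture components,
$$b_i=(\mathbf 1^\top a^*)\,\kappa(\rho)-q\,\rho\kappa'(\rho)\sum_j\epsilon_{ij}a_j^*+q\sum_j\epsilon_{ij}^2Q_{ij}a_j^* .$$
Here $\mathbf 1^\top a^*=q\delta^2$. Since $(i-1)^2-2(i-2)^2+(i-3)^2=2$, we have $\sum_j\epsilon_{ij}a_j^*=\delta^2+O(\delta^4)$ for every $i$. The function $\rho\kappa'(\rho)=(\pi-\phi)\cos\phi/(2\pi)$ has bounded derivatives. By (1), the leading term of $b$ is therefore $\frac12\zeta s\,\mathbf 1$.

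As $\kappa$ is Lipschitz, every entry of $A$ is $\frac12+O(\delta^2)$. So $\frac12\mathbf 1=Ae_1+O(\delta^2)$, where $e_1$ is the first standard basis vector. Combining these facts,
$$b=\zeta s\,Ae_1+r(\phi),\qquad \|r^{(n)}\|=O(\delta^4s^{-n-1})\quad(n=0,1,2).$$
Since $A_{11}=\frac12$, it follows that
$$\bar a=\zeta s\,e_1+A^{-1}r,\qquad G=\tfrac12\zeta^2s^2+2\zeta s\,r_1+r^\top A^{-1}r .$$

Lemma 5.1 gives $\|A^{-1}\|=O(\delta^{-3})$, which yields the bounds on $\bar a$ and $\bar a'$. By the product rule, the $n$-th derivative of the last two terms of $G$ is
$$O(\delta^6s^{-n-1}+\delta^5s^{-n-2})=O(\zeta^2\delta s^{-n-2}).$$
This gives the three expansions. ∎

**Proof of Theorem 4.1.** We choose $K\ge2$ large, and then $\delta_0\le1/36$ small enough that, in particular, $\omega\le\pi/8$. The implicit constants below do not depend on $K$.

On $I=[\omega,\pi-\omega]$ we have $s\ge2\omega/\pi\ge\delta^{1/4}$ and $\delta s^{-4}\le(\pi/2K)^4$. For large $K$, therefore, $|E_0|,|E_1|,|E_2|\le\frac14$ on $I$.

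*Landscape.* Where $|\cos\phi|\ge\frac12$, the derivative $G'$ has the sign of $\cos\phi$. Where $|\cos\phi|\le\frac12$, we have $\cos2\phi\le-\frac12$, so $G''<0$. Thus $L'=-G'/2$ has a unique zero $\phi^\dagger$ in $I$, with the stated signs.

This zero lies in $(\pi/3,2\pi/3)$, so $|\cos\phi^\dagger|=|E_1|=O(\delta)$. Moreover $G=O(\delta^4)$ on $I$, while $\ell_0=\Omega(\delta^3)$ by Lemma 5.1. Hence $L\ge(1-O(\delta))\ell_0$ throughout $I$.

At the endpoints of $I$, we have $G\le\frac58\zeta^2\sin^2\omega$. On $J=[2\omega,\pi-2\omega]$,
$$G\ge\tfrac38\zeta^2\sin^22\omega\ge\tfrac34\zeta^2\sin^2\omega .$$
This proves the last landscape claim.

*Dynamics.* Apply Lemma 5.3 to $J$ and $I$, with $\varepsilon=\omega$. The sign conditions were just proved. For small $\delta$, we have $|L''|=O(\delta^4)\le k/2\le1/\eta$ on $I$. Lemma 5.2 gives $\mu=O(\delta^{1/2})$ and $\|d^0\|=O(\delta^{-1/4})$. So for large $K$,
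$$2\sqrt k\,\mu\,(\|d^0\|+2\pi\mu)=O(\delta^{1/4})\le\omega .$$
The angles therefore stay in $I$, and the iterates converge as claimed. At every step, $\ell\ge L(\phi^t)\ge(1-K\delta)\ell_0$.

*Probability.* Apply (3) with $x=2\omega$. ∎

## D Proof of the Structural Conditions

**Proof of Theorem 4.2.** Let $S$ be either of the two wedges on which $w^\top z$ and $w^{*\top}z$ have opposite signs. It has opening angle $\phi$ in a plane containing $w$ and $w^*$.

Let $z\sim N(0,I_p)$ and let $x$ be a unit vector. The squared radius of $z$ in this plane has mean $2$ and is independent of the polar angle. The remaining coordinates are centered and independent of both. Hence
$$\mathbb E[(x^\top z)^2\,\mathbb I_S(z)]\le2\cdot\frac{\phi}{2\pi}=\frac\phi\pi .$$

Under $\mathcal N_C$, write $Z_i=C_{ij}Z_j+\sqrt{1-C_{ij}^2}\,z'$ with $z'$ standard normal and independent of $Z_j$. This gives $\mathbb E[(x^\top Z_i)^2\,\mathbb I_S(Z_j)]\le\phi/\pi$ for all $i,j$. By Cauchy–Schwarz, for unit $x,y$,
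$$\mathbb E\big[|x^\top Z_i|\,|y^\top Z_j|\,\mathbb I_S(Z_j)\big]\le\phi/\pi .$$
Averaging over $i,j$ bounds each of the four matrix norms by $\phi/\pi$, under any $\mathcal N_C$. When all patches coincide, the three cross products vanish almost surely. So $\beta=1/\pi$ is valid, and the three cross terms sum to at most $3q\phi/\pi\le q\phi$.

For $\phi\le\pi/2$, the region where both filters are active contains a quadrant of the plane. The Gaussian second moment matrix on a quadrant has eigenvalues $\frac14\pm\frac1{2\pi}$ in the plane and $\frac14$ in the other directions. The component with identical patches thus gives
$$\gamma(\phi)\ge(1-q)\left(\tfrac14-\tfrac1{2\pi}\right)\ge0.09(1-q).\qquad∎$$

## E Proofs for General Correlations

**Proof of Theorem 4.3.** Let $y=CA^{-1}\mathbf 1$. Since $y$ and $\mathbf 1$ are linearly independent, some unit vector $u$ has $\mathbf 1^\top u>0>y^\top u$. Set $a^*=\alpha u$ with $\alpha\in(0,1]$. Then $b(\pi/2)=\kappa_0(\mathbf 1^\top a^*)\mathbf 1$ and $b'(\pi/2)=-\kappa_1Ca^*$, so
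$$L'(\pi/2)=\alpha^2\kappa_0\kappa_1(\mathbf 1^\top u)(y^\top u)<0 .$$

The function $L/\alpha^2$ does not depend on $\alpha$. Fix $\tau\in(0,\pi/8)$ with $L'<0$ on $[\pi/2-2\tau,\pi/2]$. As $L(2\pi-\phi)=L(\phi)$, the sign conditions of Lemma 5.3 hold for
$$J=[\pi/2-\tau,\;3\pi/2+\tau],\qquad\varepsilon=\tau .$$
Here $\mu=O(\alpha)$ and $\|d^0\|=O(1)$, and $L'$ has Lipschitz constant $O(\alpha^2)$. The other hypotheses thus hold for small $\alpha$.

So $\phi^t$ stays in a fixed compact subinterval of $(0,2\pi)$. On it, $L\ge c\,\ell_0$ for some $c>0$ by Lemma 3.1. The probability bound is (3) with $x=\pi/2-\tau$.

It remains to prove genericity. The hypothesis fails exactly when $AC^{-1}\mathbf 1$ is a multiple of $\mathbf 1$. In that case
$$F(C):=(e_1-e_2)^\top AC^{-1}\mathbf 1=0 .$$
For $C_{ij}=\epsilon^{|i-j|}$ we have $C=I+\epsilon P+O(\epsilon^2)$, where $P$ is the adjacency matrix of a path. Also
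$$2\pi A=\mathbf 1\mathbf 1^\top+(\pi-1)I+\tfrac\pi2\epsilon P+O(\epsilon^2).$$
For $k\ge3$ we have $(e_1-e_2)^\top P\mathbf 1=-1$. Hence $2\pi F(C)=(\frac\pi2-1)\epsilon+O(\epsilon^2)$, which is nonzero for small $\epsilon\ne0$.

In the off-diagonal coordinates, the positive definite correlation matrices form an open convex set on which $F$ is real analytic. Since $F\not\equiv0$, its zero set has measure zero. ∎

**Proof of Theorem 4.4.** Let $x=\cos\epsilon<1$. The function $H(\rho,t)=\kappa(\rho e^{-t^2/2})$ is smooth on $[-x,x]\times\mathbb R$ and even in $t$. For $m\ge0$ define
$$h_m(\rho)=\partial_t^{2m}H(\rho,0)=(-1)^m(2m-1)!!\sum_{n\ge0}\kappa_nn^m\rho^n ,$$
with the conventions $0^0=(-1)!!=1$.

*Step 1: the closed span of the $h_m$ in $C^2[-x,x]$ contains every even $C^2$ function.* Let $\nu$ be a continuous linear functional vanishing on all $h_m$. Since $|\nu(\rho^n)|=O((n+1)^2x^n)$, the series
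$$\Phi(z)=\sum_n\kappa_n\,\nu(\rho^n)\,z^n$$
is analytic for $|z|<1/x$. By assumption, $(z\partial_z)^m\Phi(1)=0$ for all $m$. Thus $\Phi\equiv0$, and $\nu(\rho^n)=0$ for all even $n$. Even polynomials are dense among even $C^2$ functions, so the Hahn–Banach theorem proves the claim.

*Step 2: realizing the span.* Choose a nonzero $\tilde h=\sum_{m\le M}c_mh_m$ close to $h/\sqrt2$ in $C^2[-x,x]$. Let $k=2M+1$, and index the patches by $-M,\dots,M$. Write
$$D_\delta F(t)=\frac{F(t+\delta)-2F(t)+F(t-\delta)}{\delta^2},$$
and define $a^*$ by requiring $\sum_ja_j^*F(t-\delta j)=\sum_mc_mD_\delta^mF(t)$ for all $F$. As $\delta\to0$ with $\tilde h$ fixed,
$$b_i=\sum_mc_m(D_\delta^mH)(\rho,\delta i)=\sum_mc_m\,\partial_t^{2m}H(\rho,\delta i)+O(\delta^2)=\tilde h(\rho)+O(\delta^2).$$
The errors are in $C^2[-x,x]$, and the last step uses evenness in $t$.

Let $e$ be any standard basis vector. As in Lemma 5.2, $b=2\tilde h\,Ae+r$ with $\|r\|_{C^2}=O(\delta^2)$. By Lemma 5.1,
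$$G=2\tilde h^2+4\tilde h\,e^\top r+r^\top A^{-1}r=2\tilde h^2+O(\delta)\quad\text{in }C^2 .$$
Take $\tilde h$ close enough to $h/\sqrt2$, then $\delta$ small, and compose with $\cos$.

*Step 3: output bias.* Minimizing over a bias replaces $\kappa$ by $\kappa-\kappa_0$. Then $b$ becomes $b-b(\pi/2)$, and the entries of $A$ become $V+O(\delta^2)$ with $V=\frac12-\kappa_0$. The proof of Lemma 5.1 did not use $\kappa_0$. The same calculation therefore gives $G=(\tilde h-\tilde h(0))^2/V+O(\delta)$, and we choose $\tilde h$ close to $\sqrt V\,h$. ∎

## F Proof of the Positive Results

**Proof of Theorem 4.5.** Write $g_t=m_t\sin\phi^t$, where
$$m_t=\sum_{n\ge1}n\kappa_n(\cos\phi^t)^{n-1}\,(a^t)^\top\mathbb E[C^{\circ n}]\,a^* .$$
Since $|\kappa'|\le\frac12$, we have $|m_t|\le\frac k2\|a^t\|\|a^*\|$. Consider the conditions
$$\phi^t\in[0,\phi^0],\qquad \|a^t\|\le\|a^0\|+\|a^*\|,\qquad (a^t)^\top\mathbb E[C^{\circ n}]a^*\ge0\ \text{ for all }n.\tag{6}$$
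They imply
$$0\le\tfrac14(a^t)^\top\mathbb E[C]a^*\le m_t\le1/\eta,$$
and hence $\phi^{t+1}\in[0,\phi^t]$. If (6) holds for all $t$, then $\phi^t$ decreases to a limit $\phi^\infty$. By Lemma 3.2, whose statements about $\phi^t$ do not use the update of $a$, we then have $m_t\sin\phi^t\to0$.

*Part 1.* With $a^t=a^*$, condition (6) holds by induction. Also $m_t\ge\frac14a^{*\top}\mathbb E[C]a^*>0$. So $\phi^\infty=0$.

*Part 2.* The matrices $C^{\circ n}$ are symmetric and circulant, so they share an orthonormal eigenbasis. In this basis,
$$a_j^{t+1}=(1-\eta\lambda_j)a_j^t+\eta\,\beta_j(\phi^t)\,a_j^*,$$
where $\beta_j(\phi)$ is the $j$-th eigenvalue of $\kappa(C\cos\phi)$ and $\lambda_j=\beta_j(0)$. The power series of $\kappa$ and $C\succ0$ give $0<\beta_j(\phi)\le\lambda_j$ for $0\le\phi<\pi/2$.

Suppose $a_j^0a_j^*\ge0$ for all $j$. This holds if $a^0=0$, and it has probability at least $2^{-k}$ for a uniform point of a centered ball. By induction, (6) holds for all $t$, together with $a_j^ta_j^*\ge0$ and $|a_j^t|\le\max(|a_j^0|,|a_j^*|)$.

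The recursion then gives $a_j^t\to\beta_j(\phi^\infty)a_j^*/\lambda_j$, so $\liminf m_t>0$. Hence $\phi^\infty=0$ and $a^t\to a^*$. ∎
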